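\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{On the limits of a second-order sequential optimality condition for nonlinear second-order cone programming problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Fukuda and Okabe (2025) extended the second-order approximate Karush-Kuhn-Tucker (AKKT2) conditions to nonlinear second-order cone programming (SOCP). They proved that AKKT2 implies the weak second-order necessary condition (WSONC) under Robinson's constraint qualification (CQ) and the weak constant rank property (WCR), and asked for the weakest CQ under which it implies KKT. We answer this question at all feasible points where Robinson CQ holds after deleting the turning blocks, that is, the cone constraints whose normal rotates along some linearized feasible direction. At such points, AKKT2 implies KKT for every objective exactly when a second-order version of Robinson CQ holds, and it implies WSONC for every objective exactly when Robinson CQ and WCR hold. Unlike in nonlinear programming, the constant rank CQ (CRCQ) does not suffice. In fact, every SOCP can be rewritten with one more variable, preserving KKT, WSONC and CRCQ, so that every feasible point satisfies AKKT2. In contrast, we prove that the complementary variant CAKKT2 does imply WSONC under CRCQ.
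\end{abstract}

\section{Introduction}

Our subject is the nonlinear second-order cone programming problem
\begin{equation}
\label{socp}\tag{SOCP}
\begin{array}{ll}
\underset{x\in\R^n}{\mathrm{minimize}} & f(x)\\
\mathrm{subject\ to} & g_i(x)\in\K_i,\quad i=1,\dots,r,\\
& h(x)=0.
\end{array}
\end{equation}
The maps $f\colon\R^n\to\R$, $g_i\colon\R^n\to\R^{m_i}$ and $h\colon\R^n\to\R^p$ are of class $C^2$, and $\K_i:=\{(z_0,\overline z)\in\R\times\R^{m_i-1}\mid z_0\ge\norm{\overline z}\}$, with $\K_i:=\R_+$ if $m_i=1$. When every $m_i$ equals one, this is a nonlinear programming problem (NLP).

A sequential optimality condition describes a point through approximate solutions of the Karush-Kuhn-Tucker (KKT) system that converge to it. The approximate multipliers may be unbounded, and this is what allows convergence theorems beyond Robinson's constraint qualification (CQ). For NLP, the weakest CQ under which the approximate KKT (AKKT) conditions imply KKT was found in~\cite{AMRS}. The second-order version, AKKT2, was introduced in~\cite{AHRS}, together with the weakest CQ under which it implies the weak second-order necessary condition (WSONC). Both CQs follow from the constant rank CQ (CRCQ).

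For SOCP, AKKT and its complementary variant CAKKT were studied in~\cite{AFHSS}. Weakest CQs for first-order conic conditions have been expressed as continuity properties of set-valued maps~\cite{AGHMR,BKMW}. A conic CRCQ, under which local minimizers satisfy a strong second-order condition, was given in~\cite{CRCQ,Face}, while algorithms were analyzed under other constant rank conditions in~\cite{Naive,Seq}. Building on~\cite{FHM}, Fukuda and Okabe~\cite{FO} defined AKKT2 and CAKKT2 for SOCP. They showed that both imply WSONC under Robinson CQ and the weak constant rank property (WCR), and the later semidefinite version~\cite{LYF} uses the same two hypotheses. They left open the problem of finding the weakest CQ under which their AKKT2 implies KKT.

By analogy with NLP, one would expect that Robinson CQ can be relaxed considerably here. We show that the curvature of the cone prevents this. Call a constraint $g_i(x)\in\K_i$ \emph{turning} at $x^*$ if $g_i(x^*)$ is a nonzero boundary point of $\K_i$ and the normal of the cone rotates along some linearized feasible direction. Our contributions are the following.
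\begin{itemize}
\item Suppose that the constraints that are not turning satisfy Robinson CQ. Then AKKT2 implies KKT for every objective if and only if a \emph{second-order Robinson CQ} holds (Theorem~\ref{th:kkt}). It implies WSONC for every objective if and only if Robinson CQ and WCR hold (Theorem~\ref{th:wsonc}). For this class, this answers the question of~\cite{FO} and shows that \cite[Theorem~4.10]{FO} cannot be improved. Both theorems also give necessary conditions for arbitrary constraints.
\item Every SOCP has an equivalent formulation, with the same KKT and WSONC points and the same points satisfying CRCQ, in which all feasible points satisfy AKKT2 (Theorem~\ref{th:void}). Yet CAKKT2 implies WSONC under CRCQ (Theorem~\ref{th:cakkt}). Thus the two conditions, which have parallel theories in~\cite{FO}, can be very far apart.
\item The failure is not only inherited from AKKT. It persists for multipliers that are exactly aligned with the constraints, because the sigma-term overestimates the curvature at infeasible points. Under CRCQ and two further rank hypotheses, we determine exactly which directions such sequences test (Theorem~\ref{th:sigma}).
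\end{itemize}

Sections~\ref{sec:pre} and~\ref{sec:old} contain the notation and the known conditions. Section~\ref{sec:strict} treats the weakest CQs, and Section~\ref{sec:crcq} treats CRCQ and gives examples. In Section~\ref{sec:al}, one of these examples yields a limit on the growth of the safeguarded multipliers in the augmented Lagrangian method. Section~\ref{sec:end} lists what remains open.

\section{Preliminaries}
\label{sec:pre}

We split a vector as $z=([z]_0,\overline z)$, and write $y\circ z:=(\inner yz,[y]_0\overline z+[z]_0\overline y)$ for the Jordan product. We set $g:=(g_1,\dots,g_r)$, $\K:=\K_1\times\dots\times\K_r\subset\R^m$ and $\Gamma_i:=\mathrm{diag}(1,-1,\dots,-1)\in\R^{m_i\times m_i}$. The symbol $\Pi$ denotes orthogonal projection, and $\mathrm{bd}^+(\K_i)$ is the boundary of $\K_i$ without the origin.

Throughout, $x^*$ is a feasible point. We let $I_0$, $I_B$ and $I_I$ be the sets of indices for which $g_i(x^*)$ is zero, lies in $\mathrm{bd}^+(\K_i)$, or lies in the interior of $\K_i$, respectively. Following~\cite{FO}, the Lagrangian and the sigma-term are
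\begin{align*}
L(x,\mu,\omega)&:=f(x)+\inner{h(x)}{\mu}-\inner{g(x)}{\omega},\\
\sigma(x,\omega)&:=-\sum_{i\in I_B}\frac{[\omega_i]_0}{[g_i(x)]_0}Dg_i(x)^\top\Gamma_iDg_i(x).
\end{align*}
For $x$ near $x^*$ and any $(\mu,\omega)\in\R^p\times\R^m$, we put
\[
A(x,\mu,\omega):=\nabla_x^2L(x,\mu,\omega)-\nabla^2f(x)+\sigma(x,\omega).
\]
This matrix does not depend on $f$. It is continuous in $x$ and linear in $(\mu,\omega)$.

We use the standard reduction of the boundary blocks to scalar constraints~\cite{BR}. For $i\in I_B$, define near $x^*$ the $C^2$ functions
\[
\beta_i:=\norm{\overline{g_i}},\qquad w_i:=\overline{g_i}/\beta_i,\qquad \nu_i:=(1,-w_i),\qquad \phi_i:=[g_i]_0-\beta_i.
\]
Differentiation gives
\begin{equation}
\label{eq:der}
\begin{gathered}
\nabla\phi_i=Dg_i^\top\nu_i,\qquad Dw_i=\beta_i^{-1}(I-w_iw_i^\top)D\overline{g_i},\\
d^\top\nabla^2\phi_i\,d=\inner{\nu_i}{D^2g_i[d,d]}-\beta_i\norm{Dw_i\,d}^2.
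\end{gathered}
\end{equation}
Near $x^*$, the constraints are equivalent to $G(x)\in\mathcal C$, where
\[
G:=\big(h,(g_i)_{i\in I_0},(\phi_i)_{i\in I_B}\big),\qquad
\mathcal C:=\{0\}\times\prod_{i\in I_0}\K_i\times\R_+^{I_B}.
\]
With $\mathcal C^*$ denoting the dual cone of $\mathcal C$, we set $S(x):=\ker DG(x)$, $S:=S(x^*)$ and
\[
\mathcal L:=\{d\mid DG(x^*)d\in\mathcal C\},\qquad \mathcal N:=DG(x^*)^\top\mathcal C^*.
\]
The linearized cone $\mathcal L$ is the dual of $\mathcal N$, so $\mathcal L^*$ is the closure of $\mathcal N$.

We say that $(\mu,\omega)\in\R^p\times\K$ is \emph{aligned at $x$} if $\omega_i=0$ for $i\in I_I$ and $\omega_i=a_i\nu_i(x)$ with $a_i\ge0$ for $i\in I_B$. For each $x$, these pairs correspond bijectively to their \emph{reduced multipliers}
\[
\lambda:=\big(-\mu,(\omega_i)_{i\in I_0},(a_i)_{i\in I_B}\big)\in\mathcal C^*.
\]
Superscripts are shared, so that $\lambda^k$ and $a_i^k$ belong to $(\mu^k,\omega^k)$. Alignment at $x^*$ is the usual complementarity condition.

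\begin{lemma}
\label{le:id}
If $(\mu,\omega)$ is aligned at a point $x$ near $x^*$, then $\nabla_xL(x,\mu,\omega)=\nabla f(x)-DG(x)^\top\lambda$. Moreover, for all $d\in S(x)$,
\begin{equation}
\label{eq:id}
d^\top A(x,\mu,\omega)d=-\inner{\lambda}{D^2G(x)[d,d]}
-\sum_{i\in I_B}a_i\phi_i(x)\frac{\beta_i(x)}{[g_i(x)]_0}\norm{Dw_i(x)d}^2.
\end{equation}
\end{lemma}

\begin{proof}
The first claim follows from~\eqref{eq:der}. For the second, only the blocks $i\in I_B$ need a computation. Let $u:=Dg_i(x)d$. Since $\inner{\nabla\phi_i(x)}{d}=0$, we have $[u]_0=\inner{w_i}{\overline u}$, and hence $-u^\top\Gamma_iu=\beta_i^2\norm{Dw_i\,d}^2$. By~\eqref{eq:der}, the contribution of block $i$ is
\[
-a_i\,d^\top\nabla^2\phi_i\,d+a_i\Big(\frac{\beta_i^2}{[g_i]_0}-\beta_i\Big)\norm{Dw_i\,d}^2,
\]
and the expression in parentheses equals $-\phi_i\beta_i/[g_i]_0$.
\end{proof}

The next two lemmas are standard.

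\begin{lemma}
\label{le:rank}
If a $C^1$ matrix function $M(x)$ has constant rank near $x^*$, then the orthogonal projector $P(x)$ onto $\ker M(x)$ is $C^1$ near $x^*$. If $DG$ has constant rank near $x^*$, there is a continuous map $q$, quadratic in its second argument, such that $D^2G(x)[d,d]=DG(x)q(x,d)$ for $x$ near $x^*$ and $d\in S(x)$.
\end{lemma}

\begin{proof}
Let $R(x)$ consist of rows of $M(x)$ that form a basis of the row space at $x^*$. Then $P=I-R^\top(RR^\top)^{-1}R$ near $x^*$. For $M=DG$, differentiate $DG(y)P(y)d=0$ at $y=x$ in the direction $d$. This gives the claim with $q(x,d):=-(DP(x)[d])d$.
\end{proof}

\begin{lemma}
\label{le:deb}
\cite{Deb} Let $Q$ be a quadratic form on a Euclidean space that is positive definite on the kernel of a linear map $M$. Then $Q(d)+c\norm{Md}^2$ is positive definite for all large $c$.
\end{lemma}

\section{Existing optimality conditions}
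\label{sec:old}

The point $x^*$ is a KKT point if $\nabla f(x^*)\in\mathcal N$. Equivalently, it has a \emph{Lagrange multiplier}, which is a pair aligned at $x^*$ with $\nabla_xL(x^*,\mu,\omega)=0$. It satisfies WSONC if it has a Lagrange multiplier for which $\nabla^2f(x^*)+A(x^*,\mu,\omega)$ is positive semidefinite on $S$. A \emph{singular multiplier} is a pair aligned at $x^*$ with $DG(x^*)^\top\lambda=0$. The singular multipliers form a convex cone.

\begin{definition}
Robinson CQ holds at $x^*$ if zero is the only singular multiplier. WCR holds if $DG$ has constant rank near $x^*$. CRCQ holds if $\mathcal N$ is closed and there is a neighborhood of $x^*$ on which $\Pi_{F^\perp}DG$ has constant rank for every face $F$ of $\mathcal C$.
\end{definition}

This is the well-known dual form of Robinson CQ. The definition of CRCQ is that of~\cite{CRCQ,Face}, with the equalities represented by the cone $\{0\}$. The choice $F=\{0\}$ shows that CRCQ implies WCR.

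\begin{definition}
\cite{AFHSS,FO} Let $x^k\to x^*$ and $(\mu^k,\omega^k)\in\R^p\times\K$ satisfy $\nabla_xL(x^k,\mu^k,\omega^k)\to0$.
\begin{enumerate}[(a)]
\item The sequence is AKKT if $\omega_i^k\to0$ for $i\in I_I$ and if, for each $i\in I_B$, either $\omega_i^k\to0$, or $\omega_i^k\in\mathrm{bd}^+(\K_i)$ and $\overline{\omega_i^k}/\norm{\overline{\omega_i^k}}\to-w_i(x^*)$.
\item It is CAKKT if $g_i(x^k)\circ\omega_i^k\to0$ and $h_j(x^k)\mu_j^k\to0$ for all $i$ and $j$.
\item It is AKKT2 (CAKKT2) if it is AKKT (CAKKT) and there are real numbers $\eta_j^k,\theta_i^k,\gamma_i^k$ and $0\le\delta_k\to0$ such that, for large $k$,
\begin{multline}
\label{eq:akkt2}
\nabla_x^2L+\sigma+\sum_{j=1}^p\eta_j^k\nabla h_j\nabla h_j^\top
+\sum_{i\in I_0}\theta_i^kDg_i^\top Dg_i\\
+\sum_{i\in I_B}\gamma_i^k\beta_i^2\nabla\phi_i\nabla\phi_i^\top+\delta_kI\succeq0,
\end{multline}
where all functions are evaluated at $(x^k,\mu^k,\omega^k)$.
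\end{enumerate}
The point $x^*$ satisfies one of these conditions if it has a sequence of that kind. We call a sequence \emph{aligned} if each $(\mu^k,\omega^k)$ is aligned at $x^k$.
\end{definition}

In~\cite{FO}, the vector $\beta_i\nabla\phi_i$ is written as $Dg_i^\top\Gamma_i\tilde g_i$, with $\tilde g_i=(\beta_i,\overline{g_i})$. It is convenient to eliminate the free parameters.

\begin{lemma}
\label{le:sub}
Parameters satisfying~\eqref{eq:akkt2} exist if and only if, for some $0\le\delta_k\to0$ and all large $k$,
\begin{equation}
\label{eq:sub}
d^\top\big(\nabla^2f(x^k)+A(x^k,\mu^k,\omega^k)\big)d\ge-\delta_k\norm d^2\qquad\text{for all }d\in S(x^k).
\end{equation}
\end{lemma}

\begin{proof}
The three sums in~\eqref{eq:akkt2} vanish on $S(x^k)$. Conversely, the choice $\eta_j^k=\theta_i^k=\gamma_i^k\beta_i(x^k)^2=c_k$ makes their total equal to $c_kDG(x^k)^\top DG(x^k)$. Replace $\delta_k$ by $\delta_k+1/k$ and apply Lemma~\ref{le:deb}.
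\end{proof}

\begin{theorem}
\label{th:FO}
\cite[Theorem~4.10]{FO} Under Robinson CQ and WCR at $x^*$, AKKT2 implies WSONC.
\end{theorem}

\section{Strict constraint qualifications for AKKT2}
\label{sec:strict}

We call $T$ a \emph{limit subspace} if $\Pi_{S(x^k)}\to\Pi_T$ for some sequence $x^k\to x^*$. By compactness, every sequence converging to $x^*$ has a subsequence that defines one. All limit subspaces are contained in $S$, and $S$ is one of them. It is the only one exactly when WCR holds.

\begin{definition}
A singular multiplier $(\mu,\omega)$ is \emph{second-order singular} if $A(x^*,\mu,\omega)$ is positive semidefinite on some limit subspace, which may be $\{0\}$. The \emph{second-order Robinson CQ} holds at $x^*$ if zero is the only second-order singular multiplier.
\end{definition}

Selecting singular multipliers by semidefiniteness on a subspace is an idea from the theory of abnormal extremals; see Arutyunov~\cite{Aru}. There the subspace is restricted by its codimension, whereas here it must be a limit subspace.

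\begin{definition}
An index $i\in I_B$ is \emph{turning} if $Dw_i(x^*)d\ne0$ for some $d\in\mathcal L$.
\end{definition}

A turning block has $m_i\ge3$, so there are none in NLP. Our necessary conditions hold for all constraints, and they become characterizations under the following assumption.

\begin{assumption}
\label{as}
The constraints that remain after deleting the turning blocks satisfy Robinson CQ at $x^*$. Equivalently, every nonzero singular multiplier has $\omega_i\ne0$ for some turning index $i$.
\end{assumption}

\begin{remark}
\label{re:ell}
Take any system satisfying Robinson CQ at $x^*$, and add any number of ellipsoidal constraints $(1,B_ix-b_i)\in\K_i$ with $B_i$ injective. Then Assumption~\ref{as} holds whenever $\mathcal L\ne\{0\}$, in particular when $x^*$ is not an isolated feasible point. Indeed, a nonzero singular multiplier has $a_i>0$ for some added block. For $0\ne d\in\mathcal L$, the number $\inner{\lambda}{DG(x^*)d}=0$ is a sum of nonnegative terms. Hence $B_id\perp w_i(x^*)$, and $Dw_i(x^*)d=B_id\ne0$.
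\end{remark}

The next lemma builds AKKT2 sequences by adding a tangent vector to a large singular multiplier. Its first-order mechanism is the familiar one that makes linear images of nonpolyhedral cones fail to be closed; see~\cite{Pat}. To keep the second-order inequality, the multiplier must grow slowly along a suitable sequence of points.

\begin{lemma}
\label{le:tilt}
Let $(\mu^0,\omega^0)$ be second-order singular. Let $v\in\R^m$ have blocks $v_i=(0,\overline{v_i})$ with $\overline{v_i}\perp w_i(x^*)$ when $i\in I_B$ and $\omega_i^0\ne0$, and $v_i=0$ otherwise. If
\[
\nabla_xL(x^*,0,v)=0\qquad\text{and}\qquad\nabla_x^2L(x^*,0,v)\succeq0,
\]
then $x^*$ satisfies AKKT2.
\end{lemma}

\begin{proof}
Let $x^k\to x^*$ define a limit subspace on which $A(x^*,\mu^0,\omega^0)$ is positive semidefinite. Then the positive numbers
\[
\varepsilon_k:=\frac1k+\norm{Dh(x^k)^\top\mu^0-Dg(x^k)^\top\omega^0}
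+\max_{d\in S(x^k),\ \norm d\le1}\big(-d^\top A(x^k,\mu^0,\omega^0)d\big)
\]
tend to zero. Put $t_k:=\varepsilon_k^{-1/2}$ and $\mu^k:=t_k\mu^0$. For $i\in I_B$ with $a_i^0>0$, define
\[
\omega_i^k:=\Big(\sqrt{(t_ka_i^0)^2+\norm{\overline{v_i}}^2},\ -t_ka_i^0w_i(x^*)+\overline{v_i}\Big)\in\mathrm{bd}^+(\K_i).
\]
For all other $i$, put $\omega_i^k:=t_k\omega_i^0$. Since $t_k\to\infty$, the complementarity requirements of AKKT hold, and $\omega^k=t_k\omega^0+v+o(1)$. Since $t_k\varepsilon_k\to0$, we obtain
\[
\nabla_xL(x^k,\mu^k,\omega^k)\to\nabla_xL(x^*,0,v)=0.
\]
Finally, $\sigma(x,v)=0$ because every $[v_i]_0$ vanishes. Therefore
\[
\nabla^2f(x^k)+A(x^k,\mu^k,\omega^k)=t_kA(x^k,\mu^0,\omega^0)+\nabla_x^2L(x^*,0,v)+o(1).
\]
On unit vectors of $S(x^k)$, the right-hand side is at least $-t_k\varepsilon_k-o(1)$. Lemma~\ref{le:sub} completes the proof.
\end{proof}

\subsection{Recovering the KKT conditions}

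\begin{theorem}
\label{th:kkt}
Let $x^*$ be a feasible point of~\eqref{socp}.
\begin{enumerate}[(a)]
\item Suppose that the second-order Robinson CQ holds at $x^*$. Then, for every objective, all AKKT2 sequences at $x^*$ have bounded multipliers, and AKKT2 implies KKT.
\item Suppose that AKKT2 implies KKT at $x^*$ for every convex quadratic objective. Then every second-order singular multiplier vanishes on all turning blocks.
\end{enumerate}
Consequently, under Assumption~\ref{as}, AKKT2 implies KKT at $x^*$ for every objective if and only if the second-order Robinson CQ holds.
\end{theorem}

\begin{proof}
(a) Suppose that $t_k:=\norm{(\mu^k,\omega^k)}\to\infty$ along a subsequence of an AKKT2 sequence. We may assume that $(\mu^k,\omega^k)/t_k\to(\mu^0,\omega^0)\ne0$ and that $\{x^k\}$ defines a limit subspace $T$. The complementarity requirements of AKKT show that $(\mu^0,\omega^0)$ is aligned at $x^*$. Dividing $\nabla_xL(x^k,\mu^k,\omega^k)$ by $t_k$ shows that it is singular.

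For $d\in T$, insert $\Pi_{S(x^k)}d$ in~\eqref{eq:sub} and divide by $t_k$. In the limit, $d^\top A(x^*,\mu^0,\omega^0)d\ge0$, which contradicts the CQ. Thus the multipliers are bounded. Any of their accumulation points is aligned at $x^*$ and is a Lagrange multiplier.

(b) Suppose that $(\mu^0,\omega^0)$ is second-order singular and that $\omega_j^0\ne0$ for a turning index $j$. Choose $d\in\mathcal L$ with $\overline{v_j}:=-Dw_j(x^*)d\ne0$. By~\eqref{eq:der}, this vector is orthogonal to $w_j(x^*)$. Let $v$ have the block $v_j=(0,\overline{v_j})$ and no other nonzero block, and define
\[
f(x):=\inner{Dg(x^*)^\top v}{x}+c\norm{x-x^*}^2.
\]
For large $c$, Lemma~\ref{le:tilt} shows that $x^*$ satisfies AKKT2. However,
\[
\inner{\nabla f(x^*)}{d}=\inner{\overline{v_j}}{D\overline{g_j}(x^*)d}=-\beta_j(x^*)\norm{\overline{v_j}}^2<0.
\]
Since $d\in\mathcal L$, this gives $\nabla f(x^*)\notin\mathcal N$, a contradiction.
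\end{proof}

Thus, under Assumption~\ref{as}, AKKT2 guarantees KKT for all objectives only when it forces the multipliers to be bounded.

\subsection{Recovering the weak second-order necessary condition}

\begin{theorem}
\label{th:wsonc}
If AKKT2 implies WSONC at $x^*$ for every quadratic objective, then every singular multiplier vanishes on all turning blocks. Under Assumption~\ref{as}, AKKT2 implies WSONC at $x^*$ for every objective if and only if Robinson CQ and WCR hold.
\end{theorem}

\begin{proof}
Assume the implication for quadratic objectives. Let $\mathcal H$ be the set of symmetric matrices $H$ such that $H+A(x^*,\mu,\omega)$ is positive semidefinite on $S$ for some singular multiplier. This set is closed under addition, and membership depends only on the quadratic form of $H$ restricted to $S$.

Suppose that the form of $H$ vanishes on some limit subspace. Then $f(x):=\frac12(x-x^*)^\top H(x-x^*)$ satisfies AKKT2 with zero multipliers, along a sequence defining that subspace. The Lagrange multipliers for this $f$ are the singular multipliers, so WSONC gives $H\in\mathcal H$.

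Let $Z$ be the intersection of all limit subspaces. The subspaces $S\cap T^\perp$, with $T$ a limit subspace, span $S\cap Z^\perp$. Choose a basis $e_1,\dots,e_l$ of $S\cap Z^\perp$ from their union. A quadratic form on $S$ that vanishes on $Z$ can be written as $\sum_j\inner{e_j}{d}\inner{u_j}{d}$ for suitable vectors $u_j$, and each summand vanishes on a limit subspace. Hence $\mathcal H$ contains every symmetric matrix whose form vanishes on $Z$.

Now let $(\mu^0,\omega^0)$ be any singular multiplier. Take $z\in Z$ and put $x^k:=x^*+z/k$. Along a subsequence, these points define a limit subspace, which contains $z$. Thus $z^k:=\Pi_{S(x^k)}z\to z$. Since $DG(x^k)z^k=0$ and $DG(x^*)^\top\lambda^0=0$, we have
\[
0=k\inner{\lambda^0}{(DG(x^k)-DG(x^*))z^k}\to\inner{\lambda^0}{D^2G(x^*)[z,z]}.
\]
By~\eqref{eq:id}, the form of $A(x^*,\mu^0,\omega^0)$ vanishes on $Z$, so this matrix belongs to $\mathcal H$. This means that $(\mu^0+\mu^1,\omega^0+\omega^1)$ is second-order singular for some singular multiplier $(\mu^1,\omega^1)$. Theorem~\ref{th:kkt}(b) gives $\omega_i^0+\omega_i^1=0$ for every turning $i$. Since $\K_i$ is pointed, $\omega_i^0=0$, which proves the first claim.

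Under Assumption~\ref{as}, Robinson CQ follows, and then every element of $\mathcal H$ is positive semidefinite on $S$. If WCR failed, there would be a limit subspace $T$ and a nonzero $e\in S\cap T^\perp$. Then $-ee^\top\in\mathcal H$, a contradiction. The converse is Theorem~\ref{th:FO}.
\end{proof}

\section{AKKT2 and CAKKT2 under the constant rank CQ}
\label{sec:crcq}

Let $J$ be the set of $i\in I_B$ such that $\omega_i\ne0$ for some singular multiplier. When WCR holds, we use Lemma~\ref{le:rank} to define
\[
Q(d):=d^\top\nabla^2f(x^*)d-\inner{\nabla f(x^*)}{q(x^*,d)},\qquad d\in S.
\]
By Lemma~\ref{le:id}, $Q(d)=d^\top(\nabla^2f(x^*)+A(x^*,\mu,\omega))d$ for every Lagrange multiplier. Hence a KKT point satisfies WSONC if and only if $Q\ge0$ on $S$. Such independence of the multiplier is known under constant rank conditions~\cite{Face}.

\begin{lemma}
\label{le:cc}
Suppose that CRCQ holds at $x^*$. Let $x^k\to x^*$, let $(\mu^k,\omega^k)$ be aligned at $x^k$, and assume that $DG(x^k)^\top\lambda^k\to b$. Then $b\in\mathcal N$. If $b=\nabla f(x^*)$ and $S(x^k)\ni d^k\to d$, then
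\begin{multline}
\label{eq:key}
(d^k)^\top\big(\nabla^2f(x^k)+A(x^k,\mu^k,\omega^k)\big)d^k\\
=Q(d)-\sum_{i\in J}a_i^k\phi_i(x^k)\frac{\beta_i(x^k)}{[g_i(x^k)]_0}\norm{Dw_i(x^k)d^k}^2+o(1).
\end{multline}
\end{lemma}

\begin{proof}
Let $y\in\mathcal L$, and let $F$ be the face of $\mathcal C$ that contains $DG(x^*)y$ in its relative interior. Lemma~\ref{le:rank}, applied to $\Pi_{F^\perp}DG$, gives $y^k\to y$ with $DG(x^k)y^k\in\operatorname{span}F$. Then $DG(x^k)y^k\in F$ for large $k$. Consequently, every block contributes a nonnegative term to
\[
\inner{\lambda^k}{DG(x^k)y^k}\to\inner by.
\]
This shows that $b\in\mathcal L^*=\mathcal N$.

It also shows that if $\{a_i^k\}$ is unbounded, then $\inner{\nabla\phi_i(x^*)}{y}=0$ for all $y\in\mathcal L$. In that case $-\nabla\phi_i(x^*)=DG(x^*)^\top\lambda$ for some $\lambda\in\mathcal C^*$. Adding one to the component $a_i$ of $\lambda$ gives a singular multiplier, so $i\in J$. Therefore $a_i^k\phi_i(x^k)\to0$ for $i\in I_B\setminus J$. Now~\eqref{eq:key} follows from~\eqref{eq:id} and
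\[
\inner{\lambda^k}{D^2G(x^k)[d^k,d^k]}=\inner{DG(x^k)^\top\lambda^k}{q(x^k,d^k)}\to\inner{b}{q(x^*,d)}.\qedhere
\]
\end{proof}

\subsection{Strength of CAKKT2}

\begin{theorem}
\label{th:cakkt}
If $x^*$ satisfies CAKKT2 and CRCQ, then it is a KKT point and WSONC holds with every Lagrange multiplier.
\end{theorem}

\begin{proof}
Take a CAKKT2 sequence. For $i\in I_I$, the map $z\mapsto g_i(x^*)\circ z$ is invertible, so $\omega_i^k\to0$. For $i\in I_B$, evaluate all functions at $x^k$ and write
\[
\omega_i^k=a_i^k\nu_i+b_i^k(1,w_i)+(0,u_i^k),\qquad u_i^k\perp w_i.
\]
Here $a_i^k=\inner{\omega_i^k}{\nu_i}/2\ge0$, because $\K_i$ is self-dual. We have
\[
g_i\circ\omega_i^k=a_i^k\phi_i\,\nu_i+b_i^k([g_i]_0+\beta_i)(1,w_i)+[g_i]_0(0,u_i^k).
\]
The three terms are orthogonal, so $a_i^k\phi_i(x^k)\to0$, $b_i^k\to0$ and $u_i^k\to0$.

Replace $\omega_i^k$ by $a_i^k\nu_i(x^k)$ on $I_B$ and by zero on $I_I$. This changes $\nabla_xL$ and $A$ by $o(1)$, and it makes the sequence aligned. By Lemma~\ref{le:cc}, $x^*$ is a KKT point. For $d\in S$, WCR gives $d^k:=\Pi_{S(x^k)}d\to d$. The sum in~\eqref{eq:key} tends to zero, so~\eqref{eq:sub} yields $Q(d)\ge0$.
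\end{proof}

\subsection{Directions hidden by the sigma-term}

The multipliers constructed in Lemma~\ref{le:tilt} are in general not aligned, whereas the penalty multipliers $\rho_k\Pi_{\K_i}(-g_i(x^k))$ used in~\cite[Theorem~4.9]{FO} are. One may therefore try to repair AKKT2 by requiring alignment. Under CRCQ this restores KKT, by Lemma~\ref{le:cc}. We now show that it does not restore WSONC. Define
\[
S_J:=\{d\in S\mid Dw_i(x^*)d=0\text{ for all }i\in J\}.
\]

\begin{theorem}
\label{th:sigma}
Suppose that CRCQ holds at $x^*$, that the vectors $\nabla\phi_i(x^*)$, $i\in J$, are linearly independent, and that the Jacobian of $(G,(w_i)_{i\in J})$ has constant rank near $x^*$. Then $x^*$ has an aligned AKKT2 sequence if and only if it is a KKT point and $Q\ge0$ on $S_J$.
\end{theorem}

\begin{proof}
Suppose that an aligned AKKT2 sequence exists. By Lemma~\ref{le:cc}, $x^*$ is a KKT point. For $d\in S_J$, Lemma~\ref{le:rank} gives $d^k\to d$ with $d^k\in S(x^k)$ and $Dw_i(x^k)d^k=0$ for all $i\in J$. Then~\eqref{eq:sub} and~\eqref{eq:key} imply $Q(d)\ge0$.

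Conversely, let $\lambda^*$ be a reduced Lagrange multiplier, and assume that $Q\ge0$ on $S_J$. By adding singular multipliers, we obtain one, $\lambda^0$, with $a_i^0>0$ for all $i\in J$. Fix $\varepsilon>0$. By Lemma~\ref{le:deb}, there is $c>0$ such that
\begin{equation}
\label{eq:c}
Q(d)+c\sum_{i\in J}\norm{Dw_i(x^*)d}^2>-\varepsilon\qquad\text{for all unit vectors }d\in S.
\end{equation}
Choose $y$ with $a_i^0\inner{\nabla\phi_i(x^*)}{y}=c$ for all $i\in J$. By Lemma~\ref{le:cc}, the vector
\[
b:=\nabla^2\inner{\lambda^0}{G}(x^*)\,y=\lim_{k\to\infty}DG(x^*+y/k)^\top(k\lambda^0)
\]
equals $DG(x^*)^\top\lambda'$ for some $\lambda'\in\mathcal C^*$. Put
\[
x^k:=x^*-y/k,\qquad\lambda^k:=k\lambda^0+\lambda'+\lambda^*,
\]
and let $(\mu^k,\omega^k)$ be the corresponding pair aligned at $x^k$. Then
\[
DG(x^k)^\top\lambda^k\to-b+b+\nabla f(x^*),\qquad a_i^k\phi_i(x^k)\to-c\quad(i\in J).
\]
By~\eqref{eq:key},~\eqref{eq:c} and the compactness of the unit sphere, inequality~\eqref{eq:sub} holds for large $k$ with $\varepsilon$ in place of $\delta_k$.

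For each $\varepsilon=1/j$, select one such $k$ for which $\norm{x^k-x^*}$ and $\norm{\nabla_xL(x^k,\mu^k,\omega^k)}$ are also at most $1/j$. Pass to a subsequence of the selected triples along which each component $a_i$ is always zero or always positive. The result is an aligned AKKT2 sequence.
\end{proof}

\begin{remark}
The lost directions come from the sum in~\eqref{eq:id}, which is caused by the denominator $[g_i(x)]_0$ in the sigma-term. Replacing this denominator by $\norm{\overline{g_i(x)}}$ changes nothing at $x^*$, but removes the sum. With this change and aligned multipliers, the proof of Lemma~\ref{le:cc} gives WSONC under CRCQ.
\end{remark}

\subsection{A reformulation in which every feasible point is AKKT2}

Given any instance of~\eqref{socp}, consider the problem
\begin{equation}
\label{eq:lift}
\begin{array}{ll}
\underset{(x,s)\in\R^n\times\R}{\mathrm{minimize}} & f(x)\\
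\mathrm{subject\ to} & g(x)\in\K,\quad h(x)=0,\\
& g_{r+1}(x,s):=(s,1,x)\in\K_{r+1},\\
& h_{p+1}(x,s):=s-\sqrt{1+\norm x^2}=0,
\end{array}
\end{equation}
where $m_{r+1}=n+2$. The map $x\mapsto\hat x:=(x,\sqrt{1+\norm x^2})$ is a homeomorphism between the two feasible sets and preserves the objective value.

\begin{theorem}
\label{th:void}
Let $x^*$ be any feasible point of~\eqref{socp}.
\begin{enumerate}[(a)]
\item Each of KKT, WSONC and CRCQ holds at $x^*$ if and only if it holds at $\hat x^*$ for~\eqref{eq:lift}.
\item The point $\hat x^*$ has an AKKT2 sequence for~\eqref{eq:lift}, along which all products $g_i\circ\omega_i^k$ are bounded.
\item If $x^*$ is a KKT point, this sequence can be chosen aligned.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Write $\phi:=h_{p+1}$ and note that $\phi=\phi_{r+1}$. Up to the order of the components, the new reduced constraint is
\[
(G,\phi,\phi)\in\mathcal C\times\{0\}\times\R_+.
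\]
The map $G$ does not depend on $s$, and $\partial\phi/\partial s=1$. Hence every rank in the definition of CRCQ increases by exactly one. Also, $\mathcal N$ is replaced by $(\mathcal N\times\{0\})+\R\nabla\phi(\hat x^*)$, which is closed exactly when $\mathcal N$ is.

Stationarity in $s$ forces the two new components of a reduced Lagrange multiplier to sum to zero. They therefore cancel in both formulas of Lemma~\ref{le:id} at $\hat x^*$. Since the new critical subspace projects onto $S$, KKT and WSONC are preserved.

(b), (c) Fix a pair $(\mu,\omega)$ for the original constraints: a Lagrange multiplier if one exists, and zero otherwise. Put
\[
b:=\nabla_xL(x^*,\mu,\omega),\qquad B:=\nabla^2f(x^*)+A(x^*,\mu,\omega),
\]
and
\[
\beta:=\sqrt{1+\norm{x^*}^2},\quad w:=\frac{(1,x^*)}{\beta},\quad\overline v:=(-\inner{b}{x^*},\,b),\quad c:=\beta^4\norm B.
\]
Note that $\overline v\perp w$. At the points $(x^*,\beta-c/k)$, with $k$ large, we use $(\mu,\omega)$ together with
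\[
\mu_{p+1}^k:=k,\qquad\omega_{r+1}^k:=\Big(\sqrt{k^2+\norm{\overline v}^2},\,-kw+\overline v\Big)=k(1,-w)+(0,\overline v)+o(1).
\]
The complementarity requirements of AKKT hold, and the sequence is aligned if $b=0$. In the gradient of the Lagrangian, the contributions of $\mu_{p+1}^k$ and $k(1,-w)$ cancel. The term $(0,\overline v)$ contributes $-(b,0)$. Thus the gradient tends to zero.

The term $(0,\overline v)$ contributes nothing to the second-order form, since its first entry is zero and $g_{r+1}$ is affine. Let $d=(d_x,d_s)$ lie in the kernel of the new reduced Jacobian. At our points, $k\phi=-c$ and
\[
\norm{Dw_{r+1}\,d}^2=\beta^{-2}\big(\norm{d_x}^2-\beta^{-2}\inner{x^*}{d_x}^2\big)\ge\beta^{-4}\norm{d_x}^2.
\]
By Lemma~\ref{le:id}, the second-order form at $d$ equals
\[
d_x^\top Bd_x+\frac{c\beta}{\beta-c/k}\norm{Dw_{r+1}\,d}^2+o(1)\norm d^2.
\]
The first two terms have a nonnegative sum by the choice of $c$, so Lemma~\ref{le:sub} gives AKKT2. Finally, $g_{r+1}\circ\omega_{r+1}^k\to-c(1,-w)+\beta(0,\overline v)$, and the other Jordan products vanish.
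\end{proof}

Suppose that CRCQ holds on the whole feasible set of~\eqref{socp}. A WSONC point satisfies CAKKT2 with a constant sequence, so by Theorem~\ref{th:cakkt} the CAKKT2 points of~\eqref{eq:lift} are exactly its WSONC points. Its AKKT2 points are all the feasible points. By (b), this remains so if we add the requirement $\norm{g_i\circ\omega_i^k}/\psi(\norm{\omega^k})\to0$, for any positive function $\psi$ that tends to infinity.

\subsection{Numerical examples}

\begin{example}
\label{ex:sphere}
Let $n\ge2$ and $b\ne0$, and consider
\[
\mathrm{minimize}\ \inner bx\qquad\mathrm{subject\ to}\quad g(x):=(1,x)\in\K,\quad h(x):=\tfrac12(1-\norm x^2)=0.
\]
The feasible set is the unit sphere. Both $\nabla h(x)$ and $\nabla\phi_1(x)$ are nonzero multiples of $x$, and $\mathcal N=\R x^*$, so CRCQ holds at every feasible point $x^*$. The sequence
\[
x^k:=x^*+b/k,\qquad\mu^k:=k,\qquad\omega^k:=k(1,-x^*)
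\]
gives $\nabla_xL=b-kx^k+kx^*=0$ and $\nabla_x^2L+\sigma=-kI+kI=0$. Thus every point of the sphere, including the global maximizer, satisfies AKKT2 with all parameters in~\eqref{eq:akkt2} equal to zero. By Theorem~\ref{th:cakkt}, only the minimizer satisfies CAKKT2.
\end{example}

\begin{example}
Let $n\ge2$, let $x^*=e$ be a unit vector, and consider the constraints $(1,x)\in\K_1$ and $\norm x^2-\inner ex\ge0$. Here $\mathcal L=S=e^\perp$, and Assumption~\ref{as} holds by Remark~\ref{re:ell}. The reduced singular multipliers are $(a,a)$ with $a\ge0$, and their form on $S$ is $-a\norm d^2$. The limit subspaces have dimension $n-1$ or $n-2$, and both values occur.

Hence the second-order Robinson CQ holds if and only if $n\ge3$. By Theorem~\ref{th:kkt}, these are exactly the dimensions in which AKKT2 implies KKT for every objective. Robinson CQ and WCR fail for all $n\ge2$, so the CQs of Theorems~\ref{th:kkt} and~\ref{th:wsonc} are different.
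\end{example}

\begin{example}
The phenomenon also occurs for the second-order cone complementarity constraints $y\in\K_1$, $z\in\K_2$, $\inner yz=0$ studied in~\cite{YZ}. Let $m_1=m_2\ge3$, take orthonormal vectors $w$ and $\overline v$, and put $y^*:=(1,w)$ and $z^*:=(1,-w)$. Then $(\mu,\omega_1,\omega_2)=(1,z^*,y^*)$ is a singular multiplier. The subspace $S$ consists of the vectors
\[
\big(\alpha y^*+(0,\xi),\ \alpha'z^*+(0,\xi')\big),\qquad\alpha,\alpha'\in\R,\quad\xi,\xi'\perp w,
\]
and the form of this multiplier on $S$ is $\norm{\xi+\xi'}^2\ge0$. By Lemma~\ref{le:tilt}, $(y^*,z^*)$ satisfies AKKT2 for $f(y,z):=\inner{\overline v}{\overline y}$. Yet $f$ has derivative $-1$ at $t=0$ along the feasible curve $y=(1,w\cos t-\overline v\sin t)$, $z=\Gamma_1y$.
\end{example}

\section{The augmented Lagrangian method}
\label{sec:al}

Up to a term independent of $x$, the subproblems of~\cite[Algorithm~1]{FO} minimize
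\[
L_\rho(x,\hat\mu,\hat\omega):=f(x)+\frac1{2\rho}\Big(\norm{\hat\mu-\rho h(x)}^2+\norm{\Pi_\K(\hat\omega-\rho g(x))}^2\Big),
\]
with bounded estimates $(\hat\mu,\hat\omega)$. Safeguards that are allowed to grow have recently been studied for NLP~\cite{BDM}. Example~\ref{ex:sphere} limits such growth for SOCP, even under CRCQ and with exactly solved subproblems. Part (a) below is the classical penalty argument (see~\cite{BM}), included to show that the exponent in (b) is sharp.

\begin{theorem}
Let $\rho_k\to\infty$ be given, and let $x^k$ be a global minimizer of $L_{\rho_k}(\cdot,\hat\mu^k,\hat\omega^k)$.
\begin{enumerate}[(a)]
\item If $\norm{(\hat\mu^k,\hat\omega^k)}=o(\sqrt{\rho_k})$, every feasible accumulation point of $\{x^k\}$ is a global minimizer of~\eqref{socp}.
\item In Example~\ref{ex:sphere}, let $x^*$ be any feasible point, and let $0<t_k\le\rho_k$ satisfy $t_k/\sqrt{\rho_k}\to\infty$. If $\hat\mu^k=0$ and $\hat\omega^k=t_k(1,x^*)$, then $x^k\to x^*$.
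\end{enumerate}
\end{theorem}

\begin{proof}
(a) For feasible $x$, we have $\Pi_\K(-\rho_kg(x))=0$. Since $\Pi_\K$ is nonexpansive,
\[
f(x^k)\le L_{\rho_k}(x,\hat\mu^k,\hat\omega^k)\le f(x)+\frac{\norm{(\hat\mu^k,\hat\omega^k)}^2}{2\rho_k}=f(x)+o(1).
\]

(b) Put $\tau_k:=t_k/\rho_k$ and $\chi_k:=\norm{x^k-\tau_kx^*}-1+\tau_k$. Both penalty terms vanish at $x^*$. The spectral formula for the projection gives $\norm{\Pi_\K(z)}^2\ge\frac12\max\{0,[z]_0+\norm{\overline z}\}^2$. Therefore
\[
\inner{b}{x^k}+\frac{\rho_k}{2}h(x^k)^2+\frac{\rho_k}{4}\max\{0,\chi_k\}^2\le\inner{b}{x^*}.
\]
It follows that $\{x^k\}$ is bounded, and that $|\norm{x^k}-1|$ and $\max\{0,\chi_k\}$ are $O(\rho_k^{-1/2})$. With $u^k:=x^k/\norm{x^k}$, we have
\[
\chi_k\ge\inner{x^k-\tau_kx^*}{u^k}-1+\tau_k=\norm{x^k}-1+\tau_k\big(1-\inner{u^k}{x^*}\big).
\]
Hence $1-\inner{u^k}{x^*}=O(\sqrt{\rho_k}/t_k)\to0$, and $x^k\to x^*$.
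\end{proof}

If the cone constraint of Example~\ref{ex:sphere} is written as $1-\norm x^2\ge0$, the penalty terms depend only on $\norm x$. Every feasible accumulation point is then the minimizer, whatever the estimates are. The failure in (b) is thus due to the conic formulation. It does not concern the algorithm of~\cite{FO} as stated, whose estimates are bounded.

\section{Conclusion}
\label{sec:end}

When the constraints that are not turning satisfy Robinson CQ, we determined the weakest CQs under which the AKKT2 conditions of Fukuda and Okabe imply KKT and WSONC. The first is a second-order Robinson CQ, and the second is precisely their hypothesis. We also showed that AKKT2 can accept every feasible point under CRCQ, while CAKKT2 implies WSONC there. Convergence analyses that aim at CRCQ should therefore rely on CAKKT2, or on aligned multipliers with the corrected sigma-term.

Without Assumption~\ref{as}, for instance when Robinson CQ fails only through blocks at the vertex, our necessary and sufficient conditions do not meet, and we have no explicit characterization. It also remains to be seen which of these results extend to the semidefinite conditions of~\cite{LYF}.

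\end{document}
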